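\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Size Gap between Zero-Suppressed\\ and Deterministic Branching Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A zero-suppressed branching program, or unordered ZDD, rejects whenever a
variable with value 1 is missing from the computation path.
We ask how much size this rule can save.
Our main result is an explicit function of $n$ variables which has a
zero-suppressed program of width 2 and size $O(n)$, but needs size
$\Omega(n^2/\log^2 n)$ in unrestricted deterministic branching programs.
The exponent 2 is optimal, and the bound equals the best known lower bound
for any explicit function.
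We also determine the gap up to a constant factor in two restricted settings.
For programs of constant width $w\ge2$ in which each variable occurs on at
most $d$ levels, where $d$ is fixed, the worst-case size of an equivalent
constant-width deterministic program is $\Theta(n^{2-1/d})$.
For read-once programs of size $s$, where $n^3\le s\le 2^{\sqrt n}$,
Morizumi's conversions of size $O(ns)$ are optimal in both directions.
\end{abstract}

\section{Introduction}

Minato's zero-suppressed binary decision diagrams (ZDDs)~\cite{Min93} add one
rule to ordinary decision diagrams: an input is accepted only if every
variable with value 1 has been read.
Morizumi~\cite{Mor16} (see also~\cite{Mor18}) studied this rule without any
variable order, under the name of zero-suppressed branching programs.
He treated general, constant-width, and read-once programs.
He showed that a deterministic program of $n$ variables can be made
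zero-suppressed by adding $n$ nodes, and that read-once programs of size $s$
can be converted in either direction with size $s+2ns$.
In this paper, we examine how efficient such conversions can be.

For ordered diagrams the answer is known.
The two sizes differ by a factor of $O(n)$, and a factor of this order can
occur~\cite{SW98,BW00}.
These lower bounds use the order, and do not apply to programs which may
choose the next variable freely or read it again.
For general programs, the function $\neg x_1\land\cdots\land\neg x_n$, which
is used in~\cite{Mor16} for decision trees, shows that zero-suppression can
save $n$ nodes.
To our knowledge, no earlier result excludes that every zero-suppressed
program of size $s$ has a deterministic equivalent of size $O(s+n)$.

Our first and main result is for general programs.
Checking the variables one at a time removes zero-suppression with size
$O(ns)$ (Proposition~\ref{prop:sim}).
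We show that this naive conversion is nearly optimal.
An explicit function has a zero-suppressed program of width 2 and size $O(n)$,
and needs deterministic size $\Omega(n^2/\log^2 n)$ (Theorem~\ref{thm:main}).
No restriction is placed on the deterministic program.
A larger bound for an explicit function would improve Nechiporuk's lower bound
of 1966~\cite{Nec66}, which is the best known (see~\cite{BGMS16}).
The gap persists for larger programs: for $n\le s\le2^{\sqrt n}$, a
nonexplicit function has zero-suppressed size $O(s)$ and deterministic size
$\Omega(ns/\log^2 s)$ (Theorem~\ref{thm:all}).

The second result describes how the gap grows with repeated reading.
Fix $w\ge 2$ and $d\ge1$, and consider zero-suppressed programs of width $w$
in which each variable occurs on at most $d$ levels.
They have size $O(n)$.
We convert them to constant-width deterministic programs of size
$O(n^{2-1/d})$, and prove a matching lower bound.
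If the deterministic program may have any width, the lower bound loses only a
factor of $\log n$ (Theorem~\ref{thm:width}).

The third result is for read-once programs.
Both conversions of size $s+2ns$ in~\cite[Lemmas 4.6 and 4.7]{Mor16} are
optimal up to a constant factor when $n^3\le s\le2^{\sqrt n}$
(Theorem~\ref{thm:ro}).

We use several classical ideas.
The first two results combine Nechiporuk's counting of subfunctions with
Andreev's use of parities of blocks~\cite{And87}.
The new point is that zero-suppression checks many clauses about these
parities while computing each parity only once.
The upper bound $O(n^{2-1/d})$ orders its work like the strip tour through $n$
points of a $d$-dimensional cube~\cite{Few55}.
The third result uses the cut-and-paste argument for read-once programs
(see~\cite{Weg00}).

\section{Preliminaries} \label{sec:pre}

We write $[m]=\{1,\ldots,m\}$.
Logarithms have base 2 unless another base is shown, and the number $n$ of
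variables is sufficiently large.
A family of functions is {\em explicit} if it is computable in polynomial time.

A {\em program} is a directed acyclic graph with a start node.
Each inner node has a variable as its label, and has an outgoing 0-edge and an
outgoing 1-edge.
Each sink has the label 0 or 1.
An input selects a {\em computation path} from the start node to a sink.
As a {\em deterministic branching program}, the graph accepts iff this path
ends in a 1-sink.
As a {\em zero-suppressed branching program}, it accepts iff the path ends in
a 1-sink and contains every variable with value 1.

The {\em size} is the number of nodes.
A program has {\em width} $w$ if its nodes are divided into levels of at most
$w$ nodes, the start node is on the first level, and every edge goes to the
next level.
It has {\em multiplicity} $d$ if, moreover, each variable occurs on at most
$d$ levels.
A program is {\em read-$d$-times} if no directed path contains a variable more
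than $d$ times, and {\em read-once} if this holds with $d=1$.
Multiplicity $d$ implies read-$d$-times, but not conversely.

A {\em subfunction} of $f$ on a set $Y$ of variables is obtained by fixing all
variables outside $Y$.
The following lemma is Nechiporuk's argument~\cite{Nec66}.

\begin{lemma} \label{lem:nec}
Suppose that a deterministic branching program for $f$ has $t$ nodes labeled
by variables in $Y$.
Then every subfunction of $f$ on $Y$ has a deterministic branching program
with at most $t$ inner nodes, and there are at most $(t+2)^{2t+1}$ such
subfunctions.
If the program has width $w$, there are at most $(w+2)^{2wt+1}$.
\end{lemma}

\begin{proof}
Fix the variables outside $Y$, bypass their nodes, and merge sinks with the
same label.
The resulting program is determined by its start node and the ends of its $2t$
edges, and each of these has at most $t+2$ possibilities.

For width $w$, call a level special if it contains a variable in $Y$.
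There are at most $t$ special levels.
For each inner node on them and each value of its variable, record the node
which is reached on the next special level, or the label of the sink if the
computation ends first.
If the variable is outside $Y$, use its fixed value in both records.
Record also where the computation first reaches a special level or a sink.
These at most $2wt+1$ records determine the subfunction, and each has at most
$w+2$ possibilities.
\end{proof}

We will compare our lower bounds with the following simple conversion.

\begin{proposition} \label{prop:sim}
A zero-suppressed branching program of $n$ variables and size $s$ has an
equivalent deterministic branching program of size $O(ns)$.
\end{proposition}

\begin{proof}
Let $G$ be the program.
For each variable $x$ in turn, read $x$, and if $x=1$, run a copy of $G$.
Leave the copy as soon as a node labeled by $x$ is reached, and reject if a
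sink is reached first.
Each such test has size $O(s)$.
After all tests, run $G$ as a deterministic program.
\end{proof}

Thus the two models agree at polynomial size, which was asked in~\cite{Mor16}.
Our subject is whether the factor $n$ is necessary.

\section{General Zero-Suppressed Branching Programs}

In this section, the deterministic programs are unrestricted.
We first describe the zero-suppressed programs which we use, and then prove
the gaps.

\subsection{Definitions}

A {\em register program} has two nodes on each level, named 0 and 1.
We regard the name of the current node as the value $\sigma$ of a one-bit
register, which is initially 0.
Each level performs one of two instructions.
\begin{itemize}
\item $\mathrm{add}(x)$: both nodes are labeled by $x$, and the edges change
$\sigma$ to $\sigma\oplus x$.
\item $\mathrm{touch}(x,x')$: node 0 is labeled by $x$, node 1 is labeled by
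$x'$, and all edges keep $\sigma$.
\end{itemize}
We can {\em reset} the register after an instruction by directing all its
edges to node 0.
All edges of the last instruction go to a 1-sink.
Hence a register program rejects only through zero-suppression.

When a construction uses fewer than $n$ variables, the function does not
depend on the remaining ones, and we append $\mathrm{touch}(x,x)$ for each
remaining variable $x$.

\subsection{Gaps}

\begin{theorem} \label{thm:main}
There is an explicit function $f$ of $n$ variables which has a zero-suppressed
branching program of width $2$ and size $O(n)$, while every deterministic
branching program for $f$ has size $\Omega(n^2/\log^2 n)$.
\end{theorem}

\begin{proof}
Let $m$ be the largest integer with $2m\ell+m\le n$, where
$\ell=\lceil2\log m\rceil$.
Then $m=\Theta(n/\log n)$.
The variables form strings $y_1,\ldots,y_m,b_1,\ldots,b_m\in\{0,1\}^\ell$ and
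bits $z_1,\ldots,z_m$.
Let $a=y_1\oplus\cdots\oplus y_m$, and define
$$f=1 \quad\mbox{iff}\quad a\ne b_j \mbox{ for every $j$ with $z_j=1$}.$$

Our register program does the following for each $c\in[\ell]$.
\begin{enumerate}
\item Perform $\mathrm{add}(y_{1,c}),\ldots,\mathrm{add}(y_{m,c})$.
The register now holds $a_c$.
\item For each $j\in[m]$, perform $\mathrm{add}(b_{j,c})$,
$\mathrm{touch}(y_{1,1},z_j)$, $\mathrm{add}(b_{j,c})$.
\item Reset the register.
\end{enumerate}
This takes $4m\ell$ instructions, so the size is $O(n)$.
Every computation path contains all variables other than the $z_j$.
It contains $z_j$ iff $a_c\oplus b_{j,c}=1$ for some $c$, that is, iff
$a\ne b_j$.
Therefore, the program computes $f$.

For the lower bound, fix $i\in[m]$.
Set all $z_j$ to 1 and all $y_{i'}$ with $i'\ne i$ to 0.
The subfunction on $y_i$ is 0 exactly on $\{b_1,\ldots,b_m\}$.
Thus the number of subfunctions on $y_i$ is at least
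$\binom{2^\ell}{m}\ge(2^\ell/m)^m\ge m^m$.
If a deterministic program for $f$ has $t_i$ nodes labeled by variables of
$y_i$, Lemma~\ref{lem:nec} gives $(2t_i+1)\log(t_i+2)\ge m\log m$.
Hence $t_i=\Omega(m)$, and the size is at least $\sum_i t_i=\Omega(m^2)$.
\end{proof}

By Proposition~\ref{prop:sim}, the exponent 2 cannot be increased.
The proof also shows that Lemma~\ref{lem:nec} fails for zero-suppressed
programs: the variables of $y_2$ label $O(\log n)$ nodes, yet there are
$2^{\Omega(n)}$ subfunctions on them.

For larger sizes, we move the strings $b_j$ from the input into the program
and use the same variables $z_j$ for many lists of strings.

\begin{theorem} \label{thm:all}
For $n\le s\le2^{\sqrt n}$, there is a function of $n$ variables which has a
zero-suppressed branching program of width $3$ and size $O(s)$, while every
deterministic branching program for it has size $\Omega(ns/\log^2 s)$.
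\end{theorem}

\begin{proof}
Let
$$m=\lfloor n/\log n\rfloor,\quad \ell=\lceil2\log m\rceil,\quad
p=\lceil\log(s/n)\rceil+1,\quad q=p+\ell,\quad r=\lfloor n/(2q)\rfloor.$$
Then $q=O(\log s)$ and $r=\Omega(n/\log s)$.
The variables form strings $y_1,\ldots,y_r\in\{0,1\}^q$ and bits
$z_1,\ldots,z_m$.
Write $y_1\oplus\cdots\oplus y_r=(u,v)$ with $u\in\{0,1\}^p$ and
$v\in\{0,1\}^\ell$.
A {\em table} $T$ assigns to each $\alpha\in\{0,1\}^p$ a set
$T_\alpha\subseteq\{0,1\}^\ell$ of $m$ strings, which we list
lexicographically as $b_{\alpha,1},\ldots,b_{\alpha,m}$.
Define $f_T=1$ iff $v\ne b_{u,j}$ for every $j$ with $z_j=1$.

The program for $f_T$ first reads all variables other than the $z_j$ and
ignores their values.
Then it has one stage for each $\alpha$.
A stage is a register program with an additional idle node on each level.
The idle nodes are labeled by $y_{1,1}$, and a computation which becomes idle
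stays idle until the stage ends.
The stage computes the bits $u_c$ in turn, each by $r$ additions.
It resets the register if $u_c=\alpha_c$, and becomes idle otherwise.
Next, for each $c\in[\ell]$, it computes $v_c$ by $r$ additions, performs $m$
touch instructions, and resets the register.
In the $j$-th of these instructions, the node whose name differs from the
$c$-th bit of $b_{\alpha,j}$ is labeled by $z_j$, and the other node by
$y_{1,1}$.
All edges leaving a stage go to node 0 of the next stage, or finally to a
1-sink.

The variable $z_j$ can be read only in the stage $\alpha=u$, and it is read
there iff $v\ne b_{u,j}$.
Thus the program computes $f_T$.
Each stage has $qr+\ell m=O(n)$ levels, so the size is $O(2^pn)=O(s)$.

Suppose that every $f_T$ has a deterministic program of size at most $S$, and
let $t=\lfloor S/r\rfloor$.
In such a program, the variables of some $y_i$ label at most $t$ nodes.
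Set the other strings to 0 and all $z_j$ to 1.
By Lemma~\ref{lem:nec}, the function ``$v\notin T_u$'' of the $q$ bits $(u,v)$
has a deterministic program with at most $t$ inner nodes.
Different tables give different functions, and there are at least $m^{m2^p}$
tables.
Counting the start nodes, labels, and edges of programs, we obtain
$$(t+2)\bigl(q(t+2)^2\bigr)^t\ \ge\ m^{m2^p}\ =\ 2^{\Omega(s)}.$$
If $t\le s$, the logarithm of the left side is $O((t+1)\log s)$.
So $t=\Omega(s/\log s)$ in any case, and $S\ge rt=\Omega(ns/\log^2s)$.
\end{proof}

\section{Restricted Zero-Suppressed Branching Programs}

In Theorem~\ref{thm:main}, each $z_j$ occurs $\Theta(\log n)$ times.
In this section, we bound the number of occurrences, and obtain upper and
lower bounds which match up to a constant factor.

\subsection{Constant-width zero-suppressed branching programs}

We begin with a conversion which tests many variables in one run.

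\begin{lemma} \label{lem:strip}
Let $G$ be a program of width $w$ with $L$ levels, and let $d\ge1$.
Let $U$ be a set of $k\ge1$ variables, each of which occurs on at most $d$
levels.
Then the condition ``every variable in $U$ with value $1$ is on the
computation path of $G$'' has a deterministic branching program of width
$2(w+1)^{d+1}+1$ and size
$$O\bigl((2w+2)^{d+1}(Lk^{1-1/d}+k)\bigr),$$
where the implied constant is absolute.
\end{lemma}

\begin{proof}
The {\em state} on a level is the node of the computation path on that level,
or a special symbol if the path has already ended.
It has at most $w+1$ values, and it can be advanced by one level by reading
one variable.

Let $g=\lceil k^{1/d}\rceil$.
Divide the levels into at most $g$ intervals, each of at most
$h=\lceil L/g\rceil$ consecutive levels.
Let $e_i$ be the state on the first level of the $i$-th interval.
Given $e_i$, we can decide in at most $h$ steps whether the path contains a
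given variable within this interval.
For each $x\in U$, fix a tuple $I(x)=(i_1,\ldots,i_d)$ of intervals, possibly
with repetitions, which together contain all nodes labeled by $x$.

For each tuple $(i_1,\ldots,i_{d-1})$ of intervals, we do the following.
\begin{enumerate}
\item Run $G$ through all $L$ levels, and store $e_{i_1},\ldots,e_{i_{d-1}}$.
\item Run $G$ again, pausing on the first level of each interval $i$.
During the pause, handle in turn each $x\in U$ with
$I(x)=(i_1,\ldots,i_{d-1},i)$.
To handle $x$, read it and set a flag to $\neg x$.
Then run through the $d$ intervals from copies of
$e_{i_1},\ldots,e_{i_{d-1}},e_i$, and set the flag to 1 if a node labeled by
$x$ is met.
If the flag is still 0, enter a permanent failure state.
\end{enumerate}
We accept iff no failure occurs.
Each $x\in U$ is handled exactly once, and causes a failure iff it has value 1
and is not on the path.

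The schedule of steps does not depend on the input, provided that we read a
dummy variable in steps where nothing needs to be read.
We make one level for each step and one node for each content of the memory.
Apart from the failure state, the memory consists of $d-1$ stored states, the
paused state, one working state, and the flag.
This gives the width.
Since $g\le2k^{1/d}$ and $h\le Lk^{-1/d}+1$, the number of steps is at most
$$2Lg^{d-1}+k(1+dh)=O\bigl(2^d(Lk^{1-1/d}+k)\bigr),$$
which gives the size.
\end{proof}

\begin{theorem} \label{thm:width}
Let $w\ge2$ and $d\ge1$ be constants.
\begin{enumerate}
\item Every zero-suppressed branching program of $n$ variables, width $w$, and
multiplicity $d$ has an equivalent deterministic branching program of constant
width and size $O(n^{2-1/d})$.
\item There is an explicit function of $n$ variables which has a
zero-suppressed branching program of width $2$, multiplicity $d$, and size
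$O(n)$, and whose deterministic branching programs have size
$\Omega(n^{2-1/d}/\log n)$.
Those of any fixed width have size $\Omega(n^{2-1/d})$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, delete the unreachable nodes.
Every level except the last then contains a variable, so $L\le dn+1$.
Apply Lemma~\ref{lem:strip} to the set of all variables, and if its test
succeeds, run the given program as a deterministic one.

For the second part, let $m=\lfloor(n/3)^{1/d}\rfloor$ and
$r=\lfloor n/(3dm)\rfloor=\Theta(n^{1-1/d})$.
We use variables $y_{j,i,c}$ for $j\in[r]$, $i\in[d]$, $c\in[m]$, and
variables $z_e,z'_e$ for $e=(e_1,\ldots,e_d)\in[m]^d$.
Their number is $rdm+2m^d\le n$.
Let $a_{i,c}=\bigoplus_{j}y_{j,i,c}$.
For each pair $(i,c)$, our register program computes $a_{i,c}$ by $r$
additions, performs $\mathrm{touch}(z'_e,z_e)$ for every $e$ with $e_i=c$, and
resets the register.
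Each $y_{j,i,c}$ occurs on one level, and each $z_e$ and $z'_e$ on $d$ levels.
The size is $O(n)$, and the function computed is
$$\bigwedge_{e\in[m]^d}
\Bigl(\neg z_e\lor\bigvee_{i=1}^d a_{i,e_i}\Bigr)\land
\Bigl(\neg z'_e\lor\bigvee_{i=1}^d\neg a_{i,e_i}\Bigr).$$

Fix $j$, and let $Y_j=\{y_{j,i,c}: i\in[d],\,c\in[m]\}$.
Set the other $y$-variables and all $z'_e$ to 0, and fix the $z_e$ arbitrarily.
At the point where $y_{j,i,c}=0$ iff $c=e_i$, the subfunction has the value
$\neg z_e$.
Hence there are at least $2^{m^d}=2^{\Omega(n)}$ subfunctions on $Y_j$.
By Lemma~\ref{lem:nec}, the variables in $Y_j$ label $\Omega(n/\log n)$ nodes
of any deterministic program, and $\Omega(n)$ nodes if its width is fixed.
Summing over the $r$ disjoint sets $Y_j$ gives both bounds.
\end{proof}

Lemma~\ref{lem:strip} also shows that the bound in Theorem~\ref{thm:main}
cannot be raised to $\Omega(n^2)$, even for a nonexplicit function.

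\begin{corollary} \label{cor:sub}
A zero-suppressed branching program of $n$ variables, constant width, and size
$O(n)$ has an equivalent deterministic branching program of size
$O(n^2/\sqrt{\log n})$.
\end{corollary}

\begin{proof}
Let $w$ be the width, and let
$d=\bigl\lfloor\sqrt{\log n/(2\log(2w+2))}\bigr\rfloor$, so that
$(2w+2)^d\le n^{1/(2d)}$.
Only $O(n/d)$ variables occur on more than $d$ levels.
We test them as in Proposition~\ref{prop:sim}, with total size $O(n^2/d)$.
We test the others by Lemma~\ref{lem:strip}, with size
$O(n^{2-1/(2d)})=n^2 2^{-\Omega(\sqrt{\log n})}$.
Finally, we run the given program as a deterministic one.
\end{proof}

\subsection{Read-once zero-suppressed branching programs}

By Theorem~\ref{thm:width} with $d=2$, a read-twice zero-suppressed program of
size $O(n)$ can need deterministic size $\Omega(n^{3/2}/\log n)$.
No such gap exists for read-once programs, whatever their width.

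\begin{proposition} \label{prop:ro}
A read-once zero-suppressed branching program of $n$ variables and size $s$
has an equivalent deterministic branching program of size $O((s+n)\log^2n)$.
\end{proposition}

\begin{proof}
The number of ones in the input minus the number of 1-edges on the computation
path is the number of unread ones, which lies between 0 and $n$.
By Chebyshev's bound, the product of the primes up to some $Q=O(\log n)$
exceeds $n$.
For each such prime $p$, we check that the difference is 0 modulo $p$ and that
a 1-sink is reached.
One scan of the input and one run of the program with a counter do this in
size $O(p(s+n))$.
\end{proof}

The situation is different if the converted program must also be read-once.
We will build a program in which $s$ edges skip large and substantially
different sets of variables.
The next lemma supplies the sets.

\begin{lemma} \label{lem:sets}
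Let $M$ be sufficiently large and $k=\lceil\log_{1.2}M\rceil$.
There are $k$-element sets $A_1,\ldots,A_M\subseteq[k]\times[20]$ such that
\begin{enumerate}
\item the union of the sets with any $400$ distinct indices has more than
$16k$ elements, and
\item at least $M^{1.7}$ ordered pairs $(a,b)$ satisfy $A_a\cap A_b=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the $A_a$ independently as the graphs of uniformly random functions
from $[k]$ to $[20]$.
By the inequality of arithmetic and geometric means, a fixed set of at most
$16k$ elements contains $A_a$ with probability at most $0.8^k$.
Hence the first condition fails with probability at most
$$M^{400}\,2^{20k}\,0.8^{400k}\le(2^{20}\cdot0.96^{400})^k\le8^{-k}.$$

Among the $M(M-1)$ ordered pairs of distinct indices, the fraction of disjoint
pairs has expectation $\mu=0.95^k$.
Since this fraction is at most 1, it is at least $\mu/2$ with probability at
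least $\mu/2>8^{-k}$.
So some choice satisfies the first condition and has at least $M(M-1)\mu/2$
disjoint pairs.
As $\mu\ge0.95M^{-0.29}$, the second condition follows.
\end{proof}

\begin{theorem} \label{thm:ro}
For every integer $s$ with $n^3\le s\le2^{\sqrt n}$, there is a read-once
program $G$ of $n$ variables and size $O(s)$ with the following properties.
Let $f_Z$ and $f_D$ be the functions which $G$ computes as a zero-suppressed
and as a deterministic branching program, respectively.
\begin{enumerate}
\item Every read-once deterministic branching program for $f_Z$ has size
$\Omega(ns)$.
\item Every read-once zero-suppressed branching program for $f_D$ has size
$\Omega(ns)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sets} with $M=\lceil s/n\rceil$.
Since $M\ge n^2$, we have $M^{1.7}\ge Mn\ge s$.
Choose a set $E$ of exactly $s$ pairs $(a,b)$ with $A_a\cap A_b=\emptyset$.
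For each $a$, list the indices $b$ with $(a,b)\in E$, and let $\delta_a$ be
their number.

Let $\lambda=\lceil\log M\rceil$.
We call $2\lambda$ of the variables {\em selectors} and the others
{\em data variables}.
From the data variables we form $20k$ disjoint groups, indexed by
$[k]\times[20]$, each of size $g=\lfloor(n-2\lambda)/(20k)\rfloor$.
Since $k$ and $\lambda$ are $O(\sqrt n)$, only $O(\sqrt n)$ variables belong to
no group.
Let $D_a$ be the union of the groups indexed by $A_a$.

The program $G$ works as follows.
\begin{enumerate}
\item Read the first $\lambda$ selectors as an index $a\in[M]$.
Reject if they encode no index.
\item Read the variables in $D_a$, and reject if one of them is 0.
\item Read the other $\lambda$ selectors as a binary number $c$, and reject if
$c\ge\delta_a$.
Otherwise let $b$ be the $(c+1)$-st index in the list of $a$.
\item Read the variables in $D_b$, and reject if one of them is 0.
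Otherwise go to the 1-sink.
\end{enumerate}
For each $a$, step 3 is a pruned binary tree with $O(\delta_a+\lambda)$ nodes.
For each $b$, step 4 is a single chain, shared by all $a$.
So the size is $O(Mn+s)=O(s)$.
The program is read-once, because $D_a\cap D_b=\emptyset$ for $(a,b)\in E$.

For $e=(a,b)\in E$, let $p_e$ be the input whose selectors lead to $e$ and
whose data variables are 1 exactly on $D_a\cup D_b$.
Let $F=\{p_e:e\in E\}$.
The function $f_Z$ accepts exactly $F$.
The function $f_D$ accepts the inputs obtained from a member of $F$ by changing
any number of data variables from 0 to 1.
In particular, an input accepted by $f_D$ has at least $2kg$ data variables
with value 1, with equality iff it is in $F$.

Let $K=400^2$.
Any $K$ members of $F$ agree on fewer than $n/3$ variables.
Indeed, their pairs involve at least 400 distinct indices, so fewer than $4k$
groups are 0 in all of them.
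At most $2k$ groups are 1 in all of them.
Hence they agree on at most $6kg+O(\sqrt n)\le0.3n+O(\sqrt n)$ variables.

Now let $H$ be a program as in case 1 or case 2 of the theorem.
The computation path of each $p\in F$ in $H$ contains all data variables.
In case 1, this is because changing any data variable makes $f_Z$ equal to 0.
In case 2, the variables with value 1 are on the path by definition.
If a data variable with value 0 were missing, changing it to 1 would keep the
path and make $H$ reject, although $f_D$ remains 1.

For a node $v$ of $H$, let $X_v$ be the set of variables which occur strictly
before $v$ on some path from the start node.
Since $H$ is read-once, no variable in $X_v$ occurs at or after $v$.
Call $v$ a {\em middle node} if $n/3\le|X_v|\le2n/3$.
The path of $p\in F$ has at least $n-2\lambda$ inner nodes.
If $v$ is preceded on it by between $n/3$ and $n/2$ nodes, then at least $n/3$
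variables are in $X_v$, and at least $n/2-2\lambda\ge n/3$ are not.
Thus each such path contains $\Omega(n)$ middle nodes.

Fix a middle node $v$, and let $F_v$ be the set of members of $F$ whose paths
contain $v$.
For $p,p'\in F_v$, let $p*p'$ be the input which agrees with $p$ on $X_v$ and
with $p'$ elsewhere.
We claim that $p*p'\in F_v$.
Its path follows that of $p$ up to $v$, and then that of $p'$ to a 1-sink.
In case 1, this proves the claim.
In case 2, a variable in $X_v$ with value 1 is on the path of $p$, necessarily
before $v$.
A variable outside $X_v$ with value 1 is on the path of $p'$, necessarily at or
after $v$.
So $H$ accepts $p*p'$, and likewise $p'*p$.
These two inputs together have $4kg$ data variables with value 1, and each has
at least $2kg$.
Hence each has exactly $2kg$ and belongs to $F$, which proves the claim.

Therefore $F_v=P\times Q$, where $P$ is a set of assignments to $X_v$ and $Q$
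is a set of assignments to the other variables.
If $F_v$ is nonempty, fixing a member of $Q$ gives $|P|$ members of $F$ which
agree on at least $n/3$ variables.
So $|P|<K$, and in the same way $|Q|<K$.
Each middle node thus lies on the paths of fewer than $K^2$ of the $s$ members
of $F$.
It follows that $H$ has $\Omega(ns)$ middle nodes.
\end{proof}

\section{Conclusions and Open Problems}

Zero-suppression can be introduced into a branching program at the price of
$n$ additional nodes~\cite{Mor16}.
We have shown that removing it can nearly square the size, even at width 2.
We have also found the exact order of the cost for constant width with fixed
multiplicity, and for read-once programs of size between $n^3$ and
$2^{\sqrt n}$.

The following questions remain.
\begin{itemize}
\item For zero-suppressed programs of constant width and size $O(n)$, the
worst-case deterministic size lies between $\Omega(n^2/\log^2n)$ and
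$O(n^2/\sqrt{\log n})$, by Theorem~\ref{thm:main} and
Corollary~\ref{cor:sub}.
What is its order?
\item For fixed $d$, does every read-$d$-times zero-suppressed program of size
$s\ge n$ have a deterministic equivalent of size
$sn^{1-1/d}(\log n)^{O(1)}$?
Proposition~\ref{prop:ro} proves this for $d=1$, and Theorem~\ref{thm:width}
shows that the exponent could not be smaller.
For $d\ge2$, our upper bound needs constant width and multiplicity $d$.
\item Are the read-once conversions optimal also for $s=O(n)$?
\end{itemize}

\end{document}
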